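\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{Conjugate variables, commutators, and the entropic free CLT for bounded isotropic tuples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the rates of convergence in the multivariate entropic free central limit theorem stated by Diez in \cite{Diez}. It rests on one commutator identity for conjugate variables and on the orthogonality of reduced words, and it uses no Stein kernel. For bounded, centered, isotropic tuples of finite free entropy it gives the rate $1/N$, with no condition on moments beyond the second. In an independent section, we derive higher-order HSI inequalities from a Parseval identity, for tuples of finite free Fisher information with a free Stein kernel of order $k\geq 2$. The constant obtained there lies strictly between the value $1/2$ printed in \cite{Diez} and the value $1$ which the proof in \cite{Diez} gives.
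\end{abstract}

\section{Introduction}

For a real random variable with finite entropy and a Poincar\'e inequality, the relative entropy of the normalized sums decays like $1/N$. This was proved by Johnson and Barron \cite{JB} and by Artstein, Ball, Barthe and Naor \cite{ABBN}. The projection method of \cite{JB} has recently been extended to random vectors by Deng, Wang and Xu \cite{DWX} and, with a dimension-free constant, by Maitre \cite{Mai}. Another route to such estimates goes through Stein kernels and the {\it HSI inequality} of Ledoux, Nourdin and Peccati \cite{LNP}. It loses a factor $\log N$, which Fathi \cite{F} removed for vanishing third moments by means of kernels of higher order.

\bigbreak
In free probability, Voiculescu \cite{V5} replaced the score by the conjugate variables, from which he defined the free Fisher information $\Phi^*$ and the non-microstates free entropy $\chi^*$. In one variable, Chistyakov and G\"otze \cite{CG} found the exact first-order behavior of the entropy along the free CLT. For tuples, Fathi and Nelson \cite{FN} proved a free HSI inequality and deduced the rate $(\log N)/N$.

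Diez \cite{Diez} then introduced free Stein kernels of order $k$. His main application \cite[Theorem 13]{Diez} concerns a sum $Y=\sum_{j=1}^N a_jX^j$, with $\sum_j a_j^2=1$, of free copies of a bounded, centered, isotropic $n$-tuple $X$. It states that if $X$ has free Stein kernels up to order $k$, and conjugate variables of first and second order, then
\begin{equation}\label{diez}
\lvert\chi^*(Y|V_1)-\chi^*(S|V_1)\rvert=\mathcal{O}\Big(\sigma_{N,k}^{1/k}\,\Phi^*(X|V_1)^{\frac{k-1}{k}}\Big),
\qquad \sigma_{N,k}=\sum_{j=1}^N a_j^{2(k+1)}.
\end{equation}
Here $S$ is a standard semicircular system and $V_1$ is its quadratic potential. His proof establishes, by induction, a Wick decomposition, a commutation relation and an It\^o isometry for the adjoints of iterated difference quotients. From these it derives a decay estimate along the Ornstein--Uhlenbeck flow and an HSI inequality of order $k$, which is finally applied to a kernel constructed for $Y$.

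\bigbreak
Our aim is to prove \eqref{diez} directly, for every $k\geq1$. We write the difference between $Y$ and its conjugate system as the conditional expectation of an explicit orthogonal sum, formula \eqref{rep} below, and apply Pythagoras' theorem. This bounds the left side of \eqref{diez} by a multiple of $\sigma_{N,1}$, which is the smallest of the numbers $\sigma_{N,k}^{1/k}$. The assumptions on Stein kernels and on second-order conjugate variables are not needed. For $k\geq 2$ the implied constant depends only on $n$ and on the operator norm of $X$. The whole proof is in Sections \ref{sec:comm} and \ref{sec:clt}.

Several of its ideas come from earlier work. Absorbing a derivative with the scores of the other summands, and then using orthogonality, is the idea of Johnson and Barron \cite{JB}. Nourdin, Peccati and Swan \cite{NPS} represent the score of a classical sum through the Stein kernel of one part and the score of the other. Commutators of variables with conjugate variables appear in Voiculescu's study of the liberation gradient \cite{V6}. The telescoping sum in Lemma \ref{lem:comm} is the one behind his free Poincar\'e inequality (see \cite{Dab}) and behind the explicit kernels of C\'ebron, Fathi and Mai \cite{CFM}. What we add is the identity of Lemma \ref{lem:comm} and the resulting formula \eqref{rep}.

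\bigbreak
Section \ref{sec:hsi} is not needed for \eqref{diez}. It shortens the route through higher-order discrepancies as well. For $k\geq2$, when a kernel of order $k$ exists and the moments are semicircular up to order $k+1$, it gives \eqref{diez} with a constant depending only on the discrepancy. We do not obtain the constant $1/2$ printed in the HSI inequality \cite[Theorem 11]{Diez}; Remark \ref{rem:const} explains its status. The results of \cite{Diez} on moment maps, on existence of kernels and on transport are not revisited.

\section{Definitions and notations}

Let $(\mathcal{M},\tau)$ be a von Neumann algebra with a faithful normal tracial state, enlarged by free products when necessary. A {\it tuple} is a family $X=(x_1,\ldots,x_n)$ of self-adjoint elements of $\mathcal{M}$, and $\lVert X\rVert=\max_l\lVert x_l\rVert$. It is {\it isotropic} if $\tau(x_l)=0$ and $\tau(x_lx_i)=\delta_{li}$. We write $\E_X$ for the orthogonal projection onto $L^2(W^*(X))$, and $b^\circ=b-\tau(b)$. The squared $L^2$ norm of an array is the sum of those of its entries.

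On $\mathbb{P}=\mathbb{C}\langle t_1,\ldots,t_n\rangle$, the free difference quotients act on monomials by $\partial_lw=\sum_{w=ft_lg}f\otimes g$. They are derivations for the actions $b\cdot(f\otimes g)\cdot c=bf\otimes gc$. Polynomials are always differentiated first and evaluated afterwards.

\begin{definition}(Voiculescu \cite{V5})
The conjugate system of $X$, when it exists, is the family $\xi=(\xi_1,\ldots,\xi_n)$ in $L^2(W^*(X))$ such that
\[
\tau(\xi_l\,p(X))=(\tau\otimes\tau)\big([\partial_lp](X)\big),\qquad p\in\mathbb{P}.
\]
One sets $\Phi^*(X)=\lVert\xi\rVert_2^2$, or $+\infty$ if there is no such family. With $S$ a standard semicircular system free from $X$,
\[
\chi^*(X)=\frac12\int_0^\infty\Big(\frac{n}{1+v}-\Phi^*(X+\sqrt v\,S)\Big)dv+\frac n2\log(2\pi e).
\]
\end{definition}

The $\xi_l$ are self-adjoint, $\tau(\xi_l)=0$ and $\tau(\xi_lx_i)=\delta_{li}$. The conjugate system of $S$ is $S$. For $V_1=\frac12\sum_lt_l^2$ one sets $\chi^*(X|V_1)=\tau(V_1(X))-\chi^*(X)$, and we abbreviate
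\[
I(X)=\Phi^*(X|V_1)=\lVert\xi-X\rVert_2^2,\qquad H(X)=\chi^*(X|V_1)-\chi^*(S|V_1),
\]
with $I(X)=+\infty$ when $\xi$ does not exist. Put $X(t)=e^{-t}X+\sqrt{1-e^{-2t}}\,S$. If $X$ is isotropic, then $I(X)=\Phi^*(X)-n$, and the substitution $v=e^{2t}-1$ in the definition of $\chi^*$ gives de Bruijn's formula
\begin{equation}\label{bruijn}
H(X)=\frac12\int_0^\infty\Big(\Phi^*(X+\sqrt v\,S)-\frac{n}{1+v}\Big)dv=\int_0^\infty I(X(t))\,dt\in[0,\infty].
\end{equation}

We use two standard facts about free tuples $X^1,\ldots,X^N$. Upper indices on tuples and their entries are labels, not powers.

\medskip\noindent
{\bf (F1)} (The free product Hilbert space \cite{VDN}.) Let $L_j=L^2(W^*(X^j))\ominus\mathbb{C}$. If consecutive indices in $(j_1,\ldots,j_m)$ are distinct, multiplication extends to an isometry of $L_{j_1}\otimes\cdots\otimes L_{j_m}$ into $L^2(\mathcal{M})$. The ranges $L_{j_1}\cdots L_{j_m}$ for different sequences are orthogonal.

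\medskip\noindent
{\bf (F2)} (Voiculescu \cite[Propositions 3.6 and 3.7]{V5}.) Suppose each $X^j$ has a conjugate system $\xi^j$. Then
\begin{equation}\label{ibp}
\tau(\xi^j_lF)=(\tau\otimes\tau)(\partial^j_lF)
\end{equation}
for every polynomial $F$ in all $nN$ variables, where $\partial_l^j$ is the difference quotient in $x^j_l$. Taking $F=p(Y)$, where $Y=\sum_ja_jX^j$ with real $a_j$ not all zero, shows that $Y$ has a conjugate system $\Xi$ and that
\begin{equation}\label{proj}
\E_Y(\xi^j)=a_j\,\Xi,\qquad j=1,\ldots,N.
\end{equation}

\section{Conjugate variables and commutators}\label{sec:comm}

The following lemma trades the weight of one summand for the weight of another.

\begin{lemma}\label{lem:comm}
In the setting of {\rm (F2)}, let $T^{rj}=\sum_{l=1}^n(\xi^r_lx^j_l-x^j_l\xi^r_l)$. For $r\neq j$ and $u\in L_j$,
\begin{equation}\label{key}
a_r\,\E_Y(u)=a_j\,\E_Y(T^{rj}u).
\end{equation}
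\end{lemma}

\begin{proof}
By (F1), $\lVert\xi_l^rb\rVert_2=\lVert\xi^r_l\rVert_2\lVert b\rVert_2$ for $r\ne j$ and $b\in L^2(W^*(X^j))$. Both sides of \eqref{key} are thus $L^2$-continuous in $u$, and it is enough to treat polynomials in $X^j$.

Fix $j$, write $x_l=x_l^j$, and set $\varphi_l(f\otimes g)=\tau(fx_l)\tau(g)-\tau(f)\tau(x_lg)$. By traciality and \eqref{ibp},
\[
\tau(T^{rj}F)=\sum_l\tau\big(\xi^r_l(x_lF-Fx_l)\big)=\sum_l\varphi_l(\partial^r_lF).
\]
This holds also for $r=j$, since $\tau\otimes\tau$ vanishes on the extra term $1\otimes F-F\otimes1$.

Take $F=u\,p(Y)$, where $u$ is any polynomial in $X^j$ and $p\in\mathbb{P}$. Then
\[
\partial^r_lF=\delta_{rj}\,(\partial^j_lu)\cdot p(Y)+a_r\,u\cdot[\partial_lp](Y).
\]
For a monomial $u=x_{l_1}\cdots x_{l_d}$, let $h_m=\tau(x_{l_1}\cdots x_{l_m})\,\tau(x_{l_{m+1}}\cdots x_{l_d}\,p(Y))$. The sum $\sum_l\varphi_l((\partial^j_lu)\cdot p(Y))$ equals $\sum_{m=1}^d(h_m-h_{m-1})=h_d-h_0$. By linearity,
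\begin{equation}\label{tele}
\tau\big(T^{rj}u\,p(Y)\big)=a_r\,c-\delta_{rj}\,\tau\big(u^\circ p(Y)\big),
\qquad c=\sum_l\varphi_l\big(u\cdot[\partial_lp](Y)\big),
\end{equation}
and $c$ does not depend on $r$.

With $r=j$ and $p=1$, \eqref{tele} gives $\tau(T^{jj}u)=0$ for all $u$. Since $T^{jj}\in L^2(W^*(X^j))$, this is Voiculescu's identity $T^{jj}=0$. With $r=j$ and any $p$, \eqref{tele} therefore gives $a_jc=\tau(u^\circ p(Y))$. With $r\neq j$, it gives
\[
a_j\,\tau\big(T^{rj}u\,p(Y)\big)=a_ja_rc=a_r\,\tau\big(u^\circ p(Y)\big).
\]
The elements $p(Y)$ are dense in $L^2(W^*(Y))$, so \eqref{key} follows.
\end{proof}

\section{Rate of convergence in the free CLT}\label{sec:clt}

\begin{theorem}\label{main}
Let $X^1,\ldots,X^N$ be free copies of an isotropic $n$-tuple $X$ of bounded self-adjoint operators. Let $Y=\sum_ja_jX^j$, where the $a_j$ are real and $\sum_ja_j^2=1$, and put $K=n^2(\lVert X\rVert^2+5)$. Then
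\begin{equation}\label{rate}
I(Y)\leq K\,\sigma_{N,1}\,I(X),\qquad 0\leq H(Y)\leq K\,\sigma_{N,1}\,H(X).
\end{equation}
If $X$ has a conjugate system, then for every $k\geq1$,
\begin{equation}\label{ratek}
\lvert\chi^*(Y|V_1)-\chi^*(S|V_1)\rvert\leq C_k\,\sigma_{N,k}^{1/k}\,\Phi^*(X|V_1)^{\frac{k-1}{k}},
\end{equation}
where $C_1=KH(X)<\infty$ and $C_k=\frac12Kn^{1/k}$ for $k\geq2$.
\end{theorem}

\begin{proof}
{\bf Fisher information.} We may assume $\Phi=\Phi^*(X)<\infty$. Set
\[
\eta=\xi-X,\qquad \lambda=n/\Phi,\qquad u=\lambda\xi-X,
\]
and let $\eta^j,u^j$ be the copies attached to $X^j$. The value of $\lambda$ is the one minimizing $\lVert u\rVert_2$. The entries of $\eta$ and $u$ are centered, and
\[
\tau(x_lu_i)=(\lambda-1)\delta_{li},\qquad \lVert u\rVert_2^2=\lambda^2\Phi-2\lambda n+n=\frac{n\,I(X)}{\Phi}.
\]
For $r\neq j$ define
\begin{equation}\label{D}
D^{rj}_i=T^{rj}u^j_i+(1-\lambda)\xi^r_i=\sum_l\xi^r_l\,(x^j_lu^j_i)^\circ-\sum_lx^j_l\,\xi^r_l\,u^j_i .
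\end{equation}
By \eqref{proj}, $a_j\E_Y(\xi^r)=a_r\E_Y(\xi^j)$. Together with Lemma \ref{lem:comm}, this gives
\[
a_j\E_Y(D^{rj})=a_r\E_Y\big(u^j+(1-\lambda)\xi^j\big)=a_r\E_Y(\eta^j).
\]
Again by \eqref{proj}, $\Xi-Y=\sum_ja_j\E_Y(\eta^j)$. Writing $a_j=a_j^3+\sum_{r\neq j}a_ja_r^2$, we obtain
\begin{equation}\label{rep}
\boxed{\ \Xi-Y=\E_Y\Big(\sum_ja_j^3\,\eta^j+\sum_j\sum_{r\neq j}a_j^2a_r\,D^{rj}\Big).\ }
\end{equation}
Now $\eta^j_i\in L_j$, and the two sums in \eqref{D} lie in $L_rL_j$ and in $L_jL_rL_j$. By (F1), all the terms inside the parentheses in \eqref{rep} are orthogonal. By (F1) and the Cauchy--Schwarz inequality in $l$,
\[
\lVert D^{rj}\rVert_2^2\leq\Phi\sum_{i,l}\big(\lVert x_lu_i\rVert_2^2+\lVert x_l\rVert_2^2\lVert u_i\rVert_2^2\big)
\leq n(\lVert X\rVert^2+1)\,\Phi\,\lVert u\rVert_2^2=n^2(\lVert X\rVert^2+1)\,I(X).
\]
The same bound holds trivially for $\lVert\eta^j\rVert_2^2=I(X)$. The squares of the coefficients in \eqref{rep} add up to $\sum_{j,r}a_j^4a_r^2=\sigma_{N,1}$. Since $\E_Y$ is a contraction,
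\begin{equation}\label{fisher}
I(Y)\leq n^2(\lVert X\rVert^2+1)\,\sigma_{N,1}\,I(X).
\end{equation}

\medskip\noindent
{\bf Entropy.} If $S^1,\ldots,S^N$ are free standard semicircular systems, then $\sum_ja_jS^j$ is again one. Hence $Y(t)$ has the law of the sum, with weights $a_j$, of $N$ free copies of the isotropic tuple $X(t)$. Moreover,
\[
\lVert X(t)\rVert^2\leq\big(e^{-t}\lVert X\rVert+2\sqrt{1-e^{-2t}}\big)^2\leq\lVert X\rVert^2+4.
\]
So \eqref{fisher} gives $I(Y(t))\leq K\sigma_{N,1}I(X(t))$. Integrating in $t$ and using \eqref{bruijn} completes the proof of \eqref{rate}.

\medskip\noindent
{\bf The form \eqref{ratek}.} Jensen's inequality for the probability weights $a_j^2$ gives $\sigma_{N,1}\leq\sigma_{N,k}^{1/k}$. It remains to bound $H(X)$, for which we recall an argument of Voiculescu \cite{V5}. By \eqref{proj}, the conjugate system of $X+\sqrt v\,S$ is a projection of $(\lambda\xi+\sqrt v\,S)/(\lambda+v)$, whose squared norm is $n/(\lambda+v)$. By \eqref{bruijn},
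\[
H(X)\leq\frac12\int_0^\infty\Big(\frac{n}{\lambda+v}-\frac{n}{1+v}\Big)dv=\frac n2\log\Big(1+\frac{I(X)}{n}\Big)<\infty.
\]
This settles $k=1$. For $k\geq2$ and $z\geq0$ we have $\log(1+z)\leq\min(z,\sqrt z)\leq z^{(k-1)/k}$. Thus $H(X)\leq\frac12n^{1/k}I(X)^{(k-1)/k}$, and \eqref{ratek} follows from \eqref{rate}.
\end{proof}

\begin{remark}
For equal weights, $\sigma_{N,1}=1/N$, so \eqref{rate} removes the logarithm from the rate in \cite{FN}. This order cannot be improved in general: for $n=1$, Chistyakov and G\"otze \cite{CG} show that $NH(Y)\to\tau(x_1^3)^2/6$.
\end{remark}

\section{Higher-order Stein discrepancies and HSI inequalities}\label{sec:hsi}

The proof of \eqref{diez} is complete. We now turn to the estimates of \cite{Diez} in which the discrepancies themselves appear. For a monomial $w$, let
\[
\partial^m_{i_1,\ldots,i_m}w=\sum_{w=w_0t_{i_1}w_1\cdots t_{i_m}w_m}w_0\otimes\cdots\otimes w_m .
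\]
We write $\J^mP$ for the array of all derivatives of order $m$ of all entries of $P$, with $\J^0P=P$. For $P=(p_1,\ldots,p_n)\in\mathbb{P}^n$, set
\[
\Lambda_X(P)=\sum_i\Big(\tau(x_ip_i(X))-(\tau\otimes\tau)([\partial_ip_i](X))\Big).
\]
When $X$ has a conjugate system, $\Lambda_X(P)=\langle P(X),X-\xi\rangle$. In that case $I(X)^{1/2}$ is the norm of $\Lambda_X$ with respect to $\lVert P(X)\rVert_2$.

\begin{definition}(Diez \cite{Diez})
A free Stein kernel of order $k$ for $X$, relative to $V_1$, is an array $A$ with entries in $L^2(\mathcal{M})^{\otimes(k+1)}$ such that $\Lambda_X(P)=\langle[\J^kP](X),A\rangle$ for all $P\in\mathbb{P}^n$. The discrepancy $\Sigma_k(X)$ is the infimum of $\lVert A\rVert_2$ over these kernels.
\end{definition}

We need two lemmas, both known in substance, and we prove them for completeness. The first is Voiculescu's observation \cite{Vco} that conditional expectations commute with difference quotients. Its cases $m=0,1$ also give \eqref{ibp}.

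\begin{lemma}\label{lem:cond}
Let $B\subset\mathcal{M}$ be a unital $*$-subalgebra free from $X$. Let $F$ belong to the algebraic free product $\mathbb{P}*B$, to which the $\partial_l$ are extended by $\partial_lB=0$. Then there is $q\in\mathbb{P}$ such that
\[
\E_X^{\otimes(m+1)}\big([\J^mF](X)\big)=[\J^mq](X)\qquad\text{for all }m\geq0.
\]
\end{lemma}

\begin{proof}
By centering letters, $F$ is the sum of some $q\in\mathbb{P}$ and of words $c_0b_1c_1\cdots b_dc_d$ with $d\geq1$, where the $b_i\in B$ are centered, $c_i\in\mathbb{P}$, and $\tau(c_i(X))=0$ for $0<i<d$. By freeness, $\E_X$ vanishes on such a word. When the word is cut at $m$ of its letters $t_l$, the piece containing $b_1$ is again of this form. So $\E_X^{\otimes(m+1)}$ vanishes on all its derivatives of order $m$.
\end{proof}

The second is Parseval's identity in the Fock space over $W^*(X)$ (see \cite{Sh}). It is the dual form of the It\^o isometry in \cite{Diez}, and in this form no adjoint has to be computed. Related expansions to all orders are discussed by Jekel \cite{Jek}.

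\begin{lemma}\label{lem:pars}
Let $S$ be a standard semicircular system free from $X$, and let $\J^m_S$ denote differentiation in $S$. For every polynomial $F$ in $X$ and $S$,
\[
\lVert F\rVert_2^2=\sum_{m\geq0}\big\lVert\E_X^{\otimes(m+1)}(\J_S^mF)\big\rVert_2^2 .
\]
\end{lemma}

\begin{proof}
Consider words $F=b_0s_{i_1}b_1\cdots s_{i_d}b_d$ with $b_i\in W^*(X)$. By the free Wick formula \cite[Theorem 14.4]{NS}, $\tau(F)$ is a sum over the noncrossing pairings $\pi$ of the letters $s$ which match equal indices. Each pairing contributes the product, over the regions it delimits, of the trace of the ordered product of the $b_i$ in that region. Let $F_\pi\in W^*(X)$ be the same product with no trace taken in the outer region. Applying the formula to $bF$ for $b\in W^*(X)$ shows that $\E_XF=\sum_\pi F_\pi$.

Now apply it to $\tau(G^*F)$ for two words $F,G$, and sort the pairings according to the pairs joining $G^*$ to $F$. These pairs are nested. If there are $m$ of them, they determine factorizations
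\[
F=F_0s_{l_1}F_1\cdots s_{l_m}F_m,\qquad G=G_0s_{l_1}G_1\cdots s_{l_m}G_m .
\]
The remaining pairs form arbitrary noncrossing pairings, matching equal indices, of the separate pieces $F_h$ and $G_h^*$. The outer regions of $F_h$ and $G_h^*$ merge into one region. Summing over these remaining pairs therefore gives $\prod_{h=0}^m\langle\E_XF_h,\E_XG_h\rangle$. Summing next over the factorizations gives $\langle\E_X^{\otimes(m+1)}\J^m_SF,\E_X^{\otimes(m+1)}\J^m_SG\rangle$. We conclude by summing over $m$ and by sesquilinearity.
\end{proof}

\begin{theorem}\label{thm:hsi}(HSI inequalities of order $k$)
Suppose that $X$ has a conjugate system and a free Stein kernel of order $k\geq1$. Then for $t>0$, with the conventions $1/0=\infty$ and $1/\infty=0$,
\begin{equation}\label{stam}
I(X(t))\leq e^{-2t}\Big(\frac{1}{I(X)}+\frac{(e^{2t}-1)^k}{\Sigma_k(X)^2}\Big)^{-1}.
\end{equation}
If $k\geq2$, then
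\begin{equation}\label{hsi}
H(X)\leq\min\Big(\frac12I(X),\ c_k\,I(X)^{\frac{k-1}{k}}\,\Sigma_k(X)^{\frac2k}\Big),\qquad c_k=\frac{\pi}{2k\sin(\pi/k)}\leq\frac\pi4 .
\end{equation}
\end{theorem}

\begin{proof}
Write $Z=X(t)=\alpha X+\beta S$ and $v=\beta^2/\alpha^2=e^{2t}-1$. Given $P\in\mathbb{P}^n$, Lemma \ref{lem:cond} and the chain rule provide $Q\in\mathbb{P}^n$ with
\[
[\J^mQ](X)=\alpha^m\,\E_X^{\otimes(m+1)}\big([\J^mP](Z)\big),\qquad m\geq0 .
\]
By \eqref{ibp} for $S$, $\tau(\beta s_ip_i(Z))=\beta^2(\tau\otimes\tau)([\partial_ip_i](Z))$. Since $1-\beta^2=\alpha^2$, it follows that $\Lambda_Z(P)=\alpha\Lambda_X(Q)$. If $I(X)$ or $\Sigma_k(X)$ is zero, then $\Lambda_X=0$, so $I(Z)=0$ and we are done. Otherwise, Lemma \ref{lem:pars} and Cauchy--Schwarz, applied to the terms $m=0$ and $m=k$, give
\[
\lVert P(Z)\rVert_2^2=\sum_{m\geq0}v^m\lVert[\J^mQ](X)\rVert_2^2
\geq\Big(\frac1{I(X)}+\frac{v^k}{\Sigma_k(X)^2}\Big)\lvert\Lambda_X(Q)\rvert^2 .
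\]
This bounds the norm of $\Lambda_Z$ and proves \eqref{stam}.

If $k\geq2$, then $\Lambda_X$ vanishes in degree at most one, so $X$ is isotropic and \eqref{bruijn} applies. Keeping only the term $1/I(X)$ in \eqref{stam} gives $H(X)\leq I(X)/2$. Keeping both terms and using $e^{-2t}dt\leq dv/2$ gives
\[
H(X)\leq\frac12\int_0^\infty\frac{dv}{I(X)^{-1}+v^k\,\Sigma_k(X)^{-2}}=c_k\,I(X)^{\frac{k-1}{k}}\,\Sigma_k(X)^{\frac2k}.\qedhere
\]
\end{proof}

Dropping the term $1/I(X)$ in \eqref{stam} gives exactly the decay estimate \cite[Lemma 4]{Diez} for $V_1$, without its boundedness assumptions on conjugate variables. The reciprocal form of \eqref{stam} is similar to Bobkov's Stam-type inequalities for higher-order Fisher information \cite{Bob}.

\begin{corollary}\label{cor}
Let $X$ and $Y$ be as in Theorem \ref{main}, and let $k\geq2$. Suppose that $X$ has a conjugate system and a free Stein kernel of order $k$, and that its moments of order at most $k+1$ are those of $S$. Then
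\[
H(Y)\leq c_k\,\Sigma_k(X)^{\frac2k}\,\sigma_{N,k}^{1/k}\,I(X)^{\frac{k-1}{k}} .
\]
\end{corollary}

\begin{proof}
We follow \cite{F,Diez}. Let $A$ be a kernel for $X$. After projecting, its entries lie in $L^2(W^*(X))^{\otimes(k+1)}$. On monomials of degree $k$ we have $\Lambda_X=\Lambda_S=0$, so these entries are centered. The copies $A^j$ attached to the $X^j$ are therefore orthogonal. Given $P$, let $Q_j$ be obtained by applying Lemma \ref{lem:cond} to $P(Y)$ and $X^j$. Then
\[
\Lambda_Y(P)=\sum_ja_j\Lambda_{X^j}(Q_j)=\Big\langle[\J^kP](Y),\sum_ja_j^{k+1}A^j\Big\rangle ,
\]
so $\Sigma_k(Y)^2\leq\sigma_{N,k}\Sigma_k(X)^2$. Also $I(Y)\leq I(X)$, because $\Xi-Y=\E_Y(\sum_ja_j\eta^j)$. It remains to apply \eqref{hsi} to $Y$.
\end{proof}

\begin{remark}\label{rem:const}
The statements of this section differ from those printed in \cite{Diez} in three respects.
\begin{enumerate}
\item In \cite[Theorem 11]{Diez}, inequality \eqref{hsi} appears with $1/2$ in place of $c_k$. At the time $t$ chosen in that proof, each of the two terms being added already equals the claimed bound, so the argument gives the constant $1$. Our constants satisfy $1/2<c_k<1$ and tend to $1/2$. For $k\geq2$ we neither prove nor disprove the value $1/2$.

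\item For $k=1$ the printed inequality would give $H(X)\leq\frac12\Sigma_1(X)^2$, which is false. Take $n=1$ and $X=b(t)$, with $b$ a symmetric Bernoulli variable. The conjugate variables of first and second order are bounded, being multiples of $\E_X(s)$ and $\E_X(s^2-1)$. The kernel $\frac12(x-y)^2-1$ shows that $\Sigma_1(X)$ stays bounded as $t\to0$, whereas $H(X)\to H(b)=\infty$. With $N=1$, this example also shows that $C_1$ in \eqref{ratek} cannot be bounded in terms of upper bounds on $n$, $\lVert X\rVert$ and $\Sigma_1(X)$.

\item The bound on $\Sigma_k(Y)$ uses centered kernels, and hence the moments of order $k+1$. The hypotheses of \cite[Theorem 13]{Diez} fix the moments only up to order $k$.
\end{enumerate}
None of these points affects Theorem \ref{main}, which proves \eqref{diez} as stated for every $k\geq1$.
\end{remark}

\section{Open Questions}

\begin{enumerate}
\item Can the constant $K$ in \eqref{rate} be replaced by a universal multiple of the free Poincar\'e constant of $X$? This would be the free counterpart of Maitre's theorem \cite{Mai}.
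\item Suppose that $X$ has a conjugate system and semicircular moments up to order $k+1$. Can Lemma \ref{lem:comm} be iterated to give $I(Y)=\mathcal{O}(\sigma_{N,k})$?
\item What is the best constant in \eqref{hsi} for a given $k\geq2$?
\end{enumerate}

\end{document}
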